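# Tight Limits on the Gain from Redundant Probes in Robust Network Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tati, Silvestri, He and La Porta showed that, with unit probing costs and independent link failures, a basis of measurement paths with maximum expected rank can be found in polynomial time. We determine how far this result extends to a budget of $r+k$ paths, where $r$ is the rank of the candidate paths. We measure a selection by its *gain*, the expected rank that it adds to the best basis. A randomized greedy algorithm obtains a fraction $1-e^{-k/(r+k)}-\varepsilon$ of the optimal gain. We prove that, unless NP = RP, this is optimal up to an absolute constant for every $k\ge2$. The lower bound holds on trees with prescribed monitor pairs, and also when all source–destination pairs use unique shortest paths. In fact, it is NP-hard to tell whether two redundant probes recover almost all of the avoidable rank loss, or whether, for every $k$, any $k$ of them recover only an $O(k/r)$ fraction. For arbitrary single-path routing and $k=\lfloor\alpha r\rfloor$ with $\alpha$ fixed, the approximation threshold is exactly $1-e^{-\alpha/(1+\alpha)}$. Our hard instances have inverse-polynomial failure probabilities.

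## I. INTRODUCTION

Network tomography infers additive link metrics from end-to-end measurements. When no link fails, probing a basis of the candidate paths gives all the available information [2]. When links fail, some measurements are lost, and the choice of paths matters.

Tati et al. [1] model this choice as the maximization of the *expected rank* ($ER$) of the surviving paths. Their algorithm MatRoMe is optimal when paths have unit cost and must be linearly independent. They also observe that probing further, dependent paths is beneficial. For the general problem they give a constant-factor approximation, RoMe.

A constant-factor guarantee on $ER$ says little about these redundant paths. If every path is available with probability at least $0.9$, then any basis is already a $0.9$-approximation. What redundant probes buy is the increase in $ER$ over the best basis.

In this paper, we study how much of this increase an efficient algorithm can secure. Costs are unit and link failures are independent throughout. Our contributions are the following:

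- We prove that, unless P = NP, no polynomial-time algorithm with $k$ redundant probes guarantees more than an $O(k/r)$ fraction of the gain attainable with just two. This holds on trees with prescribed monitor pairs. It also holds under shortest-path routing between all source–destination pairs, the routing model used in the evaluation of [1].
- We observe that greedy selection started from the best basis matches this bound. The best ratio is therefore $\Theta(k/(r+k))$ for every $k\ge2$, unless NP = RP.
- For arbitrary single-path routing and $k$ proportional to $r$, we prove that the greedy ratio is optimal including its constant.

Section II gives background and an example, and Section III formulates the problem. Sections IV and V present the two lower bounds. Section VI discusses their scope, Section VII reviews related work, and Section VIII concludes. All proofs are in the appendix.

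## II. REDUNDANT PROBES AMIDST FAILURES

### A. Background

We use the model of [1]. The network is an undirected graph, and each monitor is a source or a destination. The set $R_M$ of candidate paths contains at most one path per source–destination pair. We identify a path with its link incidence vector, write $\mathrm{rk}$ for rank over the reals, and set $r=\mathrm{rk}(R_M)$. A set of paths is *spanning* if it has rank $r$.

Each link $l$ fails independently with a known rational probability $p_l$. A path survives if all its links do. For $R\subseteq R_M$, $ER(R)$ is the expected rank of the surviving paths of $R$.

The function $ER$ is non-decreasing and submodular. On linearly independent sets it is the sum of the path availabilities. Hence a basis $B^*$ of maximum $ER$ can be computed greedily [1, Theorem 5, Lemma 8, Theorem 9].

### B. Impact of the basis

Consider a star with $m\ge2$ sources and $m$ destinations. All $m^2$ pairs are candidates, and each link fails with a small probability $p$. The bases are the spanning trees of $K_{m,m}$, and they all have the same $ER$. An additional path that closes a cycle through $c$ monitors raises $ER$ by
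$$(1-p)^2-(1-p)^c\approx(c-2)p.$$

If the basis is a double star, then $c=4$. If it is a Hamiltonian path, we can have $c=2m$. Thus the value of one redundant probe can differ by a factor of order $r$ between two optimal bases. Here the good basis is easy to find. We show that, in general, a loss of this order cannot be avoided efficiently once $k\ge 2$ is constant.

## III. PROBLEM FORMULATION

### A. Gain of a selection

**Definition 1 (Gain).** *The gain of $R\subseteq R_M$ is $G(R)=ER(R)-ER(B^*)$. The optimal gain with $k$ redundant probes is*
$$OPT_k=\max\{G(R): |R|\le r+k\}.$$

The selection need not contain $B^*$. The value $G(R_M)$ is the *avoidable rank loss*: the part of the expected loss of $B^*$ that probing every path would remove.

### B. A greedy benchmark

Start from $B^*$ and perform $k$ greedy steps, as in RoMe. The following bound is the standard analysis of [3], combined with a sampling step that remains efficient when failures are rare.

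**Proposition 2.** *A randomized algorithm, running in time polynomial in the input size and $1/\varepsilon$, returns a set $R$ of at most $r+k$ paths such that, with probability at least $1-\varepsilon$,*
$$G(R)\ge\left(1-e^{-k/(r+j)}-\varepsilon\right)OPT_j\qquad\text{for all } j\ge1 .$$

### C. Rare failures

Our reductions use small failure probabilities, so that single failures determine the gain. Give the links rational weights $w_l\ge0$ with sum $W\ge1$, and set
$$p_l=\eta w_l,\qquad \eta=\frac{1}{4W^2r^2}.$$
Let $R_l$ be the set of paths in $R$ that avoid $l$. For spanning $R$, define
$$\lambda(R)=\sum_l w_l\,\bigl(r-\mathrm{rk}(R_l)\bigr).$$
Let $\lambda_k$ be the minimum of $\lambda$ over spanning sets of at most $r+k$ paths. Both $\lambda(R)$ and $\lambda_0$ are computable in polynomial time, the latter because $\lambda$ is additive on bases.

**Lemma 3.** *With these probabilities, every non-spanning set has negative gain, and every spanning set $R$ satisfies*
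$$\left|\,G(R)/\eta-(\lambda_0-\lambda(R))\,\right|\le\frac1{2r}. \tag{1}$$

We first design instances as systems of vectors and then realize them as networks.

**Definition 4 (Failure system).** *A failure system consists of a finite set $X$ of elements, vectors $a_x\in\{0,\pm1\}^d$ for $x\in X$ that span $\mathbb R^d$, and scenarios $Z_\sigma\subseteq X$ with weights $w_\sigma>0$. The loss of $S\subseteq X$ is*
$$L(S)=\sum_\sigma w_\sigma\bigl(d-\mathrm{rk}(S\setminus Z_\sigma)\bigr).$$
*We write $L_k$ for the minimum loss of a spanning set of at most $d+k$ elements.*

An element *touches* a coordinate if its vector is nonzero there. We repeatedly use the fact that $d-\mathrm{rk}(S\setminus Z_\sigma)$ is at least the number of coordinates that $S\setminus Z_\sigma$ leaves untouched.

## IV. LOWER BOUND UNDER SHORTEST-PATH ROUTING

We consider two classes of networks:

- **(T)** Trees with a prescribed list of source–destination pairs, each at most four links apart.
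- **(SP)** Graphs with positive link lengths, in which every source–destination pair is a candidate and uses its unique shortest path.

**Theorem 5.** *There is an absolute constant $C$ such that, in each of the classes (T) and (SP), it is NP-hard to distinguish the following two cases for instances with $G(R_M)>0$:*

- *Yes: $OPT_2\ge(1-1/r)\,G(R_M)$.*
- *No: $OPT_k\le C\,(k/r)\,G(R_M)$ for every $k\ge1$.*

*Moreover, let $k=k(r)\ge1$ be computable in polynomial time. Unless P = NP, no polynomial-time algorithm for either class always selects at most $r+k$ paths with gain at least $C(k/r)\,OPT_2$. The same holds for bounded-error randomized algorithms unless NP = RP.*

Since $OPT_k\ge OPT_2$ for $k\ge2$, Theorem 5 and Proposition 2 give the ratio $\Theta(k/(r+k))$. They also settle the budget needed when two redundant probes could recover almost everything. To recover half as much, an efficient algorithm needs $\Omega(r)$ redundant probes in the worst case, and $O(r)$ suffice.

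### A. From failure systems to networks

The *size* of a failure system is the number of its elements plus the number of nonzero entries of its vectors. The next lemma preserves differences of losses exactly, with rank linear in the size.

**Lemma 6.** *Suppose that each element of a failure system lies in at most two scenarios. For each of the classes (T) and (SP), one can construct in polynomial time a network with link weights and a number $c_0$ such that $r=O(\text{size})$ and*
$$\lambda_k=c_0+L_k\qquad\text{for every }k\ge0.$$

Each element is represented by a cycle of monitor pairs. Selecting the element corresponds to probing the whole cycle. Omitting it corresponds to probing all pairs of the cycle but one.

### B. A hard failure system

We use two published results.

**Gap three-dimensional matching [4].** There is a constant $\gamma\in(0,1)$ for which the following is NP-hard. The input is a set of triples in $A\times Y_1\times Y_2$, with $|A|=|Y_1|=|Y_2|=\nu$ and each point in $O(1)$ triples. One must distinguish the case that a perfect matching exists from the case that every matching has at most $(1-\gamma)\nu$ triples.

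**Superconcentrators [5], [6].** One can construct in polynomial time an acyclic digraph with $n$ inputs, $n$ outputs and $O(n)$ arcs that has the following property. For every $j$, any $j$ inputs and any $j$ outputs are joined by $j$ vertex-disjoint paths.

Take such a digraph with input set $Y=Y_1\cup Y_2$, so that $n=2\nu$. We may assume that every non-input vertex has exactly two incoming arcs. To arrange this, delete the vertices not reachable from the inputs, replace large in-degrees by binary trees, and double single incoming arcs.

The idea is to treat the digraph as a circuit of AND gates. An input is on if a selected triple covers it, and each output that is on repairs one unit of loss. A redundant probe can force one gate on. In the No case a constant fraction of the inputs is off, unless $\Omega(n)$ probes are spent on extra triples. The disjoint paths then show that turning on $j$ outputs requires $\Omega(j)$ probes.

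**Nodes.** We build an acyclic digraph $H$ whose nodes carry labels in $\mathbb R^2$.

- The *origins* are the points of $A$, labeled $(1,1)$, and two nodes $s_1,s_2$, labeled $(-1,0)$ and $(0,-1)$.
- The *inputs* are the points of $Y$, labeled $(1,1)$.
- A non-input vertex $v$ with arcs from $p_1,p_2$ becomes three *junctions*. Junction $v_1$ has arcs from $p_1,s_1$ and label $(0,1)$. Junction $v_2$ has arcs from $p_2,s_2$ and label $(1,0)$. Junction $v$ has arcs from $v_1,v_2$ and label $(1,1)$.
- Every arc entering a junction is then subdivided by a *relay*, which takes the label of the tail of the arc.
- Every output has an arc to its own *terminal*, labeled $(1,1)$.

The two relays entering a junction have linearly independent labels, whose sum is the label of the junction.

**Elements.** There is one coordinate for each node of $H$. The elements are:

- the unit vector $e_v$, for every node $v$;
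- $f_v=e_v-\sum_{v\to u}e_u$, for every node $v$ that is neither in $A$ nor a terminal;
- $f_T=e_a-e_y-e_{y'}$, for every triple $T=(a,y,y')$;
- $g_i=-\sum_{s\text{ origin}}\mathrm{label}_i(s)\,e_s$, for $i=1,2$.

**Scenarios.** Let $\Lambda=\lceil4/\gamma\rceil$. The following scenarios, called *guards*, have weight $\Lambda$:

- the three two-element subsets of $\{f_v,f_u,f_{u'}\}$, for each junction $v$ with incoming relays $u,u'$;
- $\{f_v\}$, for each $v\in Y\cup\{s_1,s_2\}$;
- $\{f_T: y\in T\}$, for each $y\in Y$.

In addition, each terminal $t$ has a *target* scenario $\{e_t\}$ of weight $1$.

The system has size $O(n)$, and each element lies in at most two scenarios.

**Lemma 7.** *This system has $L_0=n$ and $L(X)=0$. If a perfect matching exists, then $L_2=0$. If every matching has at most $(1-\gamma)\nu$ triples, then $L_k\ge n-\Lambda k$ for every $k\ge0$.*

Theorem 5 follows from Lemmas 3, 6 and 7.

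## V. EXACT THRESHOLD UNDER GENERAL ROUTING

We now allow an arbitrary simple path for each source–destination pair. In this setting even the constant in Proposition 2 cannot be improved.

**Theorem 8.** *Fix rationals $\alpha,\beta,\varepsilon>0$ and allow arbitrary single-path routing. Unless P = NP, no polynomial-time algorithm always selects at most $r+\lfloor\alpha r\rfloor$ paths with gain at least*
$$\left(1-e^{-\alpha/(1+\beta)}+\varepsilon\right)OPT_{\lfloor\beta r\rfloor}.$$
*The same holds for bounded-error randomized algorithms unless NP = RP.*

For $\alpha=\beta$ the threshold is $1-e^{-\alpha/(1+\alpha)}$. For example, with 10% more probes than a basis, the best efficient guarantee is about 8.7% of the optimal gain.

The reduction uses one set cover instance twice. A small cover allows a few shared paths to replace most of the basis, which frees budget. The freed budget is then spent on a maximum coverage problem. Without a small cover, nothing can profitably be freed, and essentially only the $\alpha r$ redundant probes are available for coverage.

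## VI. DISCUSSION

Our bounds concern the gain in the worst case. They do not bound the approximation ratio for $ER$ itself, and they do not conflict with the good performance reported in [1] on ISP topologies.

In the hard instances, every nonzero failure probability is inverse-polynomial, so the gains are small in absolute terms. Links that never fail are not essential to Theorem 5. A remark in the appendix gives all links the same failure probability, at the price of longer paths.

We have not optimized the constant $C$. We do not determine the best ratio for $k=1$, or the exact constant under shortest-path routing.

## VII. RELATED WORK

Chen et al. [2] monitor a network through a basis of paths. Tati et al. [1] introduce expected rank and prove NP-hardness by a reduction from knapsack. That reduction relies on unequal costs and gives no approximation gap.

The closest work concerns spanning sets that survive failures. Adjiashvili, Stiller and Zenklusen [9] give a logarithmic approximation for the cheapest set that spans a matroid in every listed scenario. Our failure systems use their scenario model, with a weighted loss in place of a hard constraint. Bentert et al. [10] study fault-tolerant bases and note the connection between one redundant element and Hamiltonian cycles. Gabow et al. [11] prove inapproximability for graphic matroids. Kundu, Nandi and Saurabh [12] observe W[2]-hardness when the parameter is the budget minus the rank.

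These results ask for complete protection. They leave open whether an efficient algorithm can always obtain a constant fraction of the benefit of a few redundant elements. Theorem 5 rules this out with a gap linear in $r$, and it does so for path matrices of real routes. We know of no earlier inapproximability bound for the gain.

Several ideas come from elsewhere. Measuring the advantage over an easy baseline follows Håstad and Venkatesh [13]. The cycles in Lemma 6 are series extensions in the sense of matroid theory. Our use of a linear-size graph to spread a constant fraction of errors is in the spirit of Spielman's codes [14]. Theorem 8 builds on the hardness of coverage proved by Feige [7], in the form given by Feige, Lovász and Tetali [8].

## VIII. CONCLUSION

With unit costs, the most robust basis of paths can be found exactly, but this tractability is lost once two redundant probes are allowed. Unless NP = RP, the best efficient guarantee on the gain is $\Theta(k/(r+k))$ for every $k\ge2$, even under shortest-path routing. Under general routing and proportional redundancy, greedy selection from the best basis attains the exact threshold.

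## REFERENCES

[1] S. Tati, S. Silvestri, T. He, and T. La Porta, "Robust network tomography in the presence of failures," *IEEE ICDCS*, 2014.

[2] Y. Chen, D. Bindel, H. Song, and R. H. Katz, "An algebraic approach to practical and scalable overlay network monitoring," *ACM SIGCOMM*, 2004.

[3] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Mathematical Programming*, vol. 14, 1978.

[4] E. Petrank, "The hardness of approximation: Gap location," *Computational Complexity*, vol. 4, 1994.

[5] L. G. Valiant, "Graph-theoretic properties in computational complexity," *J. Computer and System Sciences*, vol. 13, 1976.

[6] O. Gabber and Z. Galil, "Explicit constructions of linear-sized superconcentrators," *J. Computer and System Sciences*, vol. 22, 1981.

[7] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

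[8] U. Feige, L. Lovász, and P. Tetali, "Approximating min sum set cover," *Algorithmica*, vol. 40, 2004.

[9] D. Adjiashvili, S. Stiller, and R. Zenklusen, "Bulk-robust combinatorial optimization," *Mathematical Programming*, vol. 149, 2015.

[10] M. Bentert, F. V. Fomin, P. A. Golovach, and L. Morelle, "Fault-tolerant matroid bases," *ESA*, 2025. arXiv:2506.22010.

[11] H. N. Gabow, M. X. Goemans, É. Tardos, and D. P. Williamson, "Approximating the smallest k-edge connected spanning subgraph by LP-rounding," *Networks*, vol. 53, 2009.

[12] M. Kundu, S. Nandi, and S. Saurabh, "When elements fail: Weighted fault-tolerant matroid bases," arXiv:2611.16333, 2026.

[13] J. Håstad and S. Venkatesh, "On the advantage over a random assignment," *Random Structures & Algorithms*, vol. 25, 2004.

[14] D. A. Spielman, "Linear-time encodable and decodable error-correcting codes," *IEEE Trans. Information Theory*, vol. 42, 1996.

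## APPENDIX

### Proof of Proposition 2

If $r+k\ge|R_M|$, return $R_M$. Otherwise, for $q\notin B^*$, let $D_q$ be the event that $q$ survives and some path with a nonzero coefficient in its expansion over $B^*$ fails. Its probability has a product formula [1, Eq. 6], and
$$\Pr[D_q]=G(B^*\cup\{q\})\le OPT_1.$$

For $R\supseteq B^*$, adding $q$ can raise the surviving rank only on the event $D_q$. If $\Pr[D_q]>0$, we can sample conditionally on $D_q$ as follows. Keep the links of $q$ alive. Order the other links used by its expansion, and draw the first failed one from its conditional distribution. Then sample all undetermined links independently.

By Hoeffding's inequality, $O((k/\varepsilon)^2\log(k|R_M|/\varepsilon))$ fresh samples per path and step estimate all marginal gains within $\varepsilon\,OPT_1/(2k)$, with probability at least $1-\varepsilon$. Each step adds a path with the largest estimate.

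Let $\Delta_i$ be $OPT_j$ minus the gain after $i$ steps. By monotonicity and submodularity, some path has marginal gain at least $\Delta_i/(r+j)$. Therefore
$$\Delta_{i+1}\le\left(1-\frac1{r+j}\right)\Delta_i+\frac{\varepsilon\,OPT_1}{k}.$$
Iterating, and using $OPT_1\le OPT_j$, proves the claim. ∎

### Proof of Lemma 3

Let $P=\eta W$. The probability that $l$ is the only failed link lies between $p_l(1-P)$ and $p_l$. Two or more links fail with probability at most $P^2/2$. The rank lost is never more than $r$. Hence, for spanning $R$,
$$|r-ER(R)-\eta\lambda(R)|\le P^2r=\frac{\eta}{4r}.$$
Applying this to $R$ and to all bases gives (1). A non-spanning set has $ER\le r-1$, whereas $ER(B^*)\ge r(1-P)>r-1$. ∎

### Proof of Lemma 6

*The tree.* The root has one child for each coordinate and one for each scenario. The link to the child $\sigma$ has weight $w_\sigma$. All other links have weight zero.

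For an element $x$ with $h$ nonzero entries, create $m=4(h+1)$ new leaf monitors $z_1,\dots,z_m$. Those with odd index are sources, and the others are destinations. Attach them as follows.

- Attach $z_1$ and $z_2$ to the first and second scenario containing $x$, where these exist.
- Let $v$ be the $j$-th nonzero coordinate of $a_x$, for $1\le j\le h$. If the entry is $+1$, attach $z_{4j+1},z_{4j+2}$ to $v$. If it is $-1$, attach $z_{4j+2},z_{4j+3}$ to $v$.
- Attach all remaining monitors to the root.

The candidate paths of $x$ form a cycle $Q_x=\{q_1,\dots,q_m\}$, where $q_i$ joins $z_i$ to $z_{i+1}$ and $z_{m+1}=z_1$. Each has at most four links.

*Ranks.* Each leaf link lies on exactly two paths, which are consecutive in their cycle. So any linear dependency has coefficients $t_x(-1)^i$ on $Q_x$, for some numbers $t_x$.

In the sum $\sum_i(-1)^iq_i$, the leaf links cancel. Each scenario link of $x$ lies on $q_1$ and on one of its two neighbors, so it cancels too. The $j$-th coordinate link lies on $q_{4j},q_{4j+2}$ if the entry is $+1$, and on $q_{4j+1},q_{4j+3}$ if it is $-1$. The sum is therefore $2a_x$ on the coordinate links and zero elsewhere.

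For a set $R$ of paths, let $S=\{x:Q_x\subseteq R\}$. The dependencies of $R$ correspond exactly to those of $S$, so $|R|-\mathrm{rk}(R)=|S|-\mathrm{rk}(S)$. Equivalently,
$$\mathrm{rk}(R)=\mathrm{rk}(S)+\sum_x\min\{|R\cap Q_x|,\,|Q_x|-1\}. \tag{2}$$
Thus $R$ is spanning exactly when $S$ is spanning and $R$ omits at most one path from each cycle. In that case $|R|-r=|S|-d$.

Let $R$ be spanning, and let link $\sigma$ fail. In (2), $S$ becomes $S\setminus Z_\sigma$. The term of each $x\in Z_\sigma$ drops by one, except that it drops by two if $R$ omits a path of $Q_x$ that avoids $\sigma$. With $c_0=\sum_\sigma w_\sigma|Z_\sigma|$, we get
$$\lambda(R)\ge c_0+L(S).$$
Equality holds if the omitted path of every incomplete cycle is $q_1$. Hence $\lambda_k=c_0+L_k$. The rank is at most the number $\mu$ of monitors, which is $O(\text{size})$. This proves the lemma for (T).

*All pairs.* We add links of weight zero that carry all the unlisted pairs. Number the monitors $1,\dots,\mu$, cycle by cycle, in the order $z_1,z_2,z_m,z_3,z_{m-1},\dots$. The numbers of a listed pair then differ by at most two. Now make the following changes.

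- Add a ring with nodes $0,\dots,2\mu$ and links of length one.
- Join each source $i$ to ring node $i$, and each destination $j$ to ring node $\mu+j$, by links of length $\mu$.
- Join each unlisted source–destination pair with $|i-j|\le3$ by a direct link of length $2\mu$.
- Give the leaf links of the tree length $(3\mu-3)/2+0.1$, and its other links length $0.1$.

Every tree route between monitors has length strictly between $3\mu-3$ and $3\mu-2$. A route through an intermediate monitor has length at least $4\mu$, so it is never shortest. The two ring routes from source $i$ to destination $j$ have lengths
$$3\mu+(j-i)\qquad\text{and}\qquad3\mu+1-(j-i).$$
These lengths are distinct and exceed $2\mu$. Their minimum is at least $3\mu-2$ if $|i-j|\le2$, and at most $3\mu-3$ if $|i-j|\ge4$.

Consequently all shortest paths are unique. Listed pairs use the tree, and all other pairs use only new links. The path matrix is block diagonal. Its new block has rank $O(\mu)$ and never fails, so every $\lambda_k$ is unchanged. ∎

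### Proof of Lemma 7

*Bases and the full set.* The unit vectors form a basis of loss $n$. Every basis contains at least $n$ elements that touch terminal coordinates. Each such element is some $e_t$, or $f_o$ for an output $o$, and so lies in a scenario of weight at least one. The loss of a basis $S$ is $\sum_\sigma w_\sigma|S\cap Z_\sigma|$. Hence $L_0=n$.

No guard removes a unit vector. If $e_t$ is removed, it is spanned by the element $f_o$ of its output and the other unit vectors. Hence $L(X)=0$.

*A perfect matching exists.* Select all $f_v$, all $e_t$ for terminals $t$, and the $f_T$ of the matching. There is one selected element per node. In a topological order starting with $A$, they form a triangular matrix with unit diagonal, and hence a basis. Add $g_1,g_2$, and call the result $S$.

Give each selected element the label of its node, with $(1,1)$ for a triple. Give $g_1,g_2$ the labels $(1,0),(0,1)$. Then
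$$\sum_{x\in S}\mathrm{label}_i(x)\,a_x=0\qquad(i=1,2). \tag{3}$$
Indeed, at an origin, $g_i$ cancels the label. At an input, exactly one triple cancels it. At any other node, the label is the sum of the labels of its in-neighbors.

Every scenario removes from $S$ either one element with a nonzero label or two elements with linearly independent labels. So, for each removed element, some combination of the two relations (3) expresses it through the survivors. Thus $L(S)=0$.

*All matchings are small.* Let $S$ be spanning, with $|S|\le d+k$. Call a node $v$ *active* if $f_v\in S$. Call an input *covered* if it lies in a triple $T$ with $f_T\in S$. Call a non-origin node *bad* if, for some guard $Z$, no element of $S\setminus Z$ touches it.

Let there be $b$ bad nodes and $m$ active outputs. The guards contribute at least $\Lambda b$ to the loss. If an output is inactive, its terminal is untouched in the corresponding target scenario. Hence
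$$L(S)\ge\Lambda b+n-m. \tag{4}$$
It remains to prove $m\le\Lambda(k+b)$.

*Step 1: the guards enforce the gates.* Let $v$ be a non-origin node that is not bad, with $e_v\notin S$. We claim that $v$ is active, that all its in-neighbors are active, and that $v$ is covered if it is an input.

- A junction with incoming relays $u,u'$ is touched only by $e_v,f_v,f_u,f_{u'}$. Any two of the last three form a guard, so all three are in $S$.
- A relay with in-neighbor $p$ is touched only by $e_v,f_v,f_p$. Each of $f_v,f_p$ lies in a guard, so both are in $S$.
- An input is touched only by $e_v$, $f_v$ and its triples. One guard removes $f_v$ and another removes all its triples. So $S$ contains $f_v$ and one of these triples.
- A terminal is touched only by $e_v$ and one element $f_o$, which lies in a guard. So this case cannot occur.

*Step 2: counting.* Say that $v$ *owns* $e_v$ and $f_v$, and that $a\in A$ also owns the elements $f_T$ with $a\in T$. Form $S^+$ from $S$ by deleting $g_1,g_2$ and adding $e_v$ whenever $v$ is bad or is an origin that owns no element of $S$.

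An origin that owns no element of $S$ is touched in $S$ only by $g_1,g_2$. Since $S$ is spanning, there are at most $|S\cap\{g_1,g_2\}|$ such origins. Thus $|S^+|\le d+k+b$.

By Step 1, every node owns at least one element of $S^+$. Count the elements of $S^+$ owned by each node beyond its first. Let $x_A$ be the total of this count over $A$, and $x'$ the total over the other nodes. Then
$$x_A+x'\le k+b. \tag{5}$$

*Step 3: many inputs are uncovered.* Discard at most $x_A$ selected triples so that at most one remains for each point of $A$. Suppose that the remaining triples miss $u_1$ points of $Y_1$ and $u_2$ points of $Y_2$.

Choose one remaining triple for each point of $Y_1$ that they cover, and do the same separately for $Y_2$. These two choices are subsets of a family of at most $\nu$ triples, so they share at least $\nu-u_1-u_2$ triples. The shared triples form a matching, which gives $u_1+u_2\ge\gamma\nu$. Restoring the discarded triples shows that the number $u$ of uncovered inputs satisfies
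$$u\ge\gamma\nu-2x_A. \tag{6}$$

*Step 4: disjoint paths.* The superconcentrator has $\min\{u,m\}$ vertex-disjoint paths from uncovered inputs to active outputs. They give vertex-disjoint paths in $H$, because each added junction or relay belongs to a single original vertex.

Let $v$ be the first active node on one of these paths. It is an uncovered input or has an inactive in-neighbor. By Step 1, $v$ is bad or $e_v\in S$. In both cases $S^+$ contains $e_v$ and $f_v$. Therefore $\min\{u,m\}\le x'$.

If $m\le x'$, then (5) gives $m\le k+b$. Otherwise $u\le x'$, and (5) and (6) give $\gamma\nu\le2(k+b)$. Then $m\le2\nu\le\Lambda(k+b)$. In both cases (4) yields $L(S)\ge n-\Lambda k$. ∎

### Proof of Theorem 5

Apply Lemma 6 to the system of Lemma 7, and use the probabilities of Section III-C. Since $r=O(n)$ and $n\ge2$, there is an absolute constant $C$ with $C(n-1)/r\ge\Lambda+1$.

We have $\lambda_0-\lambda(R_M)=n$. By (1), $G(R_M)/\eta$ is within $1/(2r)$ of $n$.

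If a perfect matching exists, then
$$OPT_2\ge\eta\left(n-\frac1{2r}\right)\ge\left(1-\frac1r\right)G(R_M).$$
If all matchings are small, then for every $k\ge1$,
$$OPT_k\le\eta\left(\Lambda k+\frac1{2r}\right)\le\eta(\Lambda+1)k\le C\,\frac kr\,G(R_M).$$

For the last assertion, run the supposed algorithm and let $R$ be its output. Accept if $R$ is spanning, $|R|\le r+k$, and $\lambda_0-\lambda(R)>\Lambda k$. By Lemmas 6 and 7, we never accept in the No case. In the Yes case,
$$G(R)\ge C(k/r)\,\eta(n-1)\ge\eta(\Lambda+1)k,$$
so we accept by Lemma 3. ∎

*Remark (equal failure probabilities).* Let $|E|$ be the number of links and set $N=4r^2|E|$. Subdivide each scenario link $\sigma$ into $Nw_\sigma$ links of the same total length, and give every link of the network weight one. The ranks and routes are unchanged. The value $\lambda(R)$ becomes $N\lambda(R)$ plus a term in $[0,r|E|]$. So (1) holds for the original $\lambda$, with $\eta$ replaced by $N$ times the new common failure probability. The proof above then applies, but class (T) loses its bound of four links per path.

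### Proof of Theorem 8

*The source problem.* We use the following result [7], [8]. For all constants $c,\xi>0$, given a family $\mathcal F$ of subsets of $U$ and an integer $t$, it is NP-hard to distinguish these cases:

- Yes: $t$ disjoint sets of $\mathcal F$ cover $U$.
- No: for every $j\le ct$, any $j$ sets cover at most a fraction $1-(1-1/t)^j+\xi$ of $U$.

Instances with bounded $t$ can be decided by enumeration, so we may assume that $t$ exceeds any given constant. By taking $c$ large and adjusting $\xi$, we may state the No case as follows: for every $j\ge0$, any $j$ sets leave at least a fraction $\exp(-j/t)-\xi$ uncovered.

Fix a small rational $\delta\in(0,1)$, an integer $K\ge\max\{1/\beta,1/\delta\}$, and $\xi<\min\{\delta,\exp(-K)\}$. In the No case, $Kt$ sets cannot cover $U$. Put
$$J=Kt,\qquad h=\left\lceil\frac{t}{1+\beta-1/K}\right\rceil\le t,\qquad d=J(h+1).$$

*The failure system.* The coordinates are the pairs $(b,i)$ with $1\le b\le J$ and $0\le i\le h$. We call $b$ the *block*. The elements are the unit vectors $e_{b,i}$ and, for $i\ge1$ and $T\in\mathcal F$,
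$$f_{b,i,T}=e_{b,0}+e_{b,i},\qquad g_{i,T}=\sum_b e_{b,i}.$$
For each block $b$ and each $u\in U$ there are two scenarios.

- The *guard*, of weight $J$, removes all $f$-elements of block $b$ and all $g_{i,T}$ with $u\notin T$.
- The *target*, of weight $1/|U|$, removes $e_{b,0}$ and all $f_{b,i,T}$ with $u\notin T$.

Let $s$ be the number of scenarios and $W$ their total weight.

*The network.* We use $M=m^2$ copies of this system, all sharing the same scenarios. Build a chain with one stage for each scenario and one for each coordinate of each copy. A stage joins two consecutive chain nodes by a *marked* link and by a two-link detour. The marked link of scenario $\sigma$ has weight $w_\sigma$. All other links have weight zero.

Attach sources $(x,a)$, for $x\in X$ and $1\le a\le m$, to the first node. Attach destinations $a'=1,\dots,m$ to the last node. The path from $(x,a)$ to $a'$ represents $x$ in copy $(a,a')$. It takes the marked links of the scenarios containing $x$ and of the coordinates that $x$ touches in that copy. It takes the detour at every other stage.

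A detour column of the path matrix is the all-ones column minus a marked column. So the columns are spanned by the $Md$ coordinate columns and
$$z=1+s+(|X|+1)m$$
others. The rank of any path set therefore exceeds the sum of its ranks in the copies by a number between $0$ and $z$. In particular, $Md\le r\le Md+z$.

Choose $m$ polynomially large, so that $(W+\alpha+1)z\le\min\{\beta,\delta\}M$. If a spanning set $R$ selects $S_c$ in copy $c$, then
$$\Bigl|\lambda(R)-\sum_cL(S_c)\Bigr|\le Wz\le\delta M. \tag{7}$$

Every basis has at least $MJ$ paths that touch coordinates of the form $(b,0)$, and each such path has total link weight at least one. On the other hand, the paths of all the unit vectors extend to a basis with $L(S_c)\le J$ in each copy. Hence
$$MJ\le\lambda_0\le MJ+\delta M. \tag{8}$$

*Yes case.* Let $T_1,\dots,T_t$ cover $U$. In each copy, select all $e_{b,0}$, all $f_{b,\min\{j,h\},T_j}$ and all $g_{i,T_j}$, for $1\le j\le t$. Since $h\le t$, each block is spanned by its own selected elements.

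Consider either scenario for $(b,u)$. All other blocks remain spanned. For each $i\ge1$ some $g_{i,T_j}$ survives, which yields $e_{b,i}$. In the guard, $e_{b,0}$ survives. In the target, some $f$-element of block $b$ survives, which yields $e_{b,0}$. So the loss is zero.

The number of elements selected in each copy is
$$J(1+t+h/K)\le J\bigl(1+(1+\beta)h\bigr)=(1+\beta)d-\beta J.$$
Adding at most $z\le\beta M$ paths gives a spanning set $R$ with $|R|\le r+\lfloor\beta r\rfloor$. By (7) and (8),
$$\lambda_0-\lambda(R)\ge(1-\delta)MJ. \tag{9}$$

*No case.* Let $R$ be spanning, with $|R|\le(1+\alpha)r\le(1+\alpha)Md+M$. For $i\ge1$, call the pair $(c,i)$ *short* if $S_c$ contains fewer than $J$ elements of the forms $e_{b,i}$ and $g_{i,T}$ together.

For a short pair, some $e_{b,i}$ is absent, and the sets $T$ with $g_{i,T}\in S_c$ miss some point $u$. The guard for $(b,u)$ then leaves coordinate $(b,i)$ of copy $c$ untouched. So if there are $y$ short pairs, the guards contribute at least $Jy$ to $\sum_cL(S_c)$.

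The number of $f$-elements in $R$ is at most $|R|-J(Mh-y)$. In each block of each copy, the targets contribute at least the fraction of $U$ left uncovered by the sets of its $f$-elements.

Discard at most $Jy$ of the $f$-elements, so that at most $|R|-MJh$ remain. This raises the sum of the uncovered fractions by at most $Jy$, which the contribution of the guards offsets. The $MJ$ blocks now contain on average at most
$$(1+\alpha)(h+1)+1-h=\alpha h+\alpha+2$$
such elements. Put $\tau=(\alpha h+\alpha+2)/t$. The coverage bound and the convexity of the exponential give
$$\sum_cL(S_c)\ge MJ\,(\exp(-\tau)-\delta).$$
By (7) and (8),
$$\lambda_0-\lambda(R)\le MJ\,(1-\exp(-\tau)+3\delta). \tag{10}$$

*Conclusion.* As $\delta\to0$ and $t\to\infty$, we have $\tau\to\alpha/(1+\beta)$. The error in (1) is at most $1/2$, while $MJ\ge t$. Take $\delta$ small and $t$ large in terms of $\alpha,\beta,\varepsilon$. By (9) and Lemma 3, an algorithm with the stated ratio then returns, in the Yes case, a spanning set that violates (10). In the No case no such set exists within the budget. Since (10) can be checked in polynomial time, the algorithm distinguishes the two cases. ∎
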